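# The price of strong recursive feasibility in robust MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust model predictive control (MPC) is usually designed for *strong* recursive feasibility: every feasible input, and not only the optimal one, must keep the optimization feasible. This paper quantifies the cost of that requirement for linear systems with $m$ interval parameters. It covers schemes whose constraints are linear or second-order conic, jointly in the state and the decision variables. A family of queueing systems is constructed on which a nominal MPC, with $O(m^2)$ constraints per stage, is recursively feasible and input-to-state stable. On the same systems, every strongly recursively feasible scheme of size $L$ tolerates only a fraction $O(\ln^2(mL)/\sqrt m)$ of the model uncertainty. Tolerating all of it requires $L\ge\exp(\Omega(m^{1/4}))$. Conversely, any recursively feasible scheme can be made strongly recursively feasible, on the same feasible region, for the fraction $1/\sqrt m$. Its size grows by $O(m)$ times the number of vertices of the disturbance set. At polynomial size, this fraction is optimal up to logarithms. A separation at full uncertainty is also proved for semidefinite schemes, with a general polytopic perturbation set.

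## I. Introduction

A model predictive controller is useful only while its optimization problem has a solution. Parsi, Bartos, Srivastava, Gros and Smith [1] build a design method on this fact. Since recursive feasibility already gives constraint satisfaction, they tighten the constraints of a nominal MPC so that feasibility survives one step of the uncertain dynamics. Their aim is a robust controller with little conservatism and the online cost of a nominal one.

The optimal input is an awkward object to design with. For this reason, [1] replaces recursive feasibility (RF) by strong recursive feasibility (SRF), in which *every* feasible input must lead to a feasible state. The notion goes back to [2], [3]. It is also what the usual proof by a shifted candidate solution establishes, for instance in constraint tightening [4] and tube MPC [5]. The possibility that SRF is conservative is raised in [1], but is not quantified there.

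It is known that a given controller can satisfy RF without satisfying SRF [3]. Particular robust designs have also been compared with each other [6]. Neither kind of result settles the design question, because a controller that violates SRF might be repaired by another tightening, a longer horizon or a better tube. Indeed, a repair always exists if all vertices of the uncertainty may be enumerated online. The question is whether a repair exists *at comparable online complexity*.

This paper answers the question in the negative, with three contributions.

1. A general conversion from RF to SRF is given. It shrinks $m$ interval parameters by the factor $\sqrt m$ and enumerates only the vertices of the disturbance set (Theorem 1).
2. A nominal MPC of the form used in [1] is shown to tolerate more uncertainty, by a factor $\sqrt m$ up to logarithms, than every polynomial-size SRF scheme with linear or second-order cone constraints (Theorem 2). The system has nonnegative states and flows, so the origin lies on the boundary of its constraints.
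3. The same loss is shown with the origin in the interior, where the RF scheme is a specially built linear program (Theorem 3). This proves that the conversion is optimal up to logarithms.

The lower bounds belong to the theory of extended formulations [7]–[10]. The closest technique is the use of hypercontractivity by Fawzi [11], and by Song and Parrilo [12], to rule out small approximations of the semidefinite cone. Lemma 1 is a variant of that technique, in which the hard set is not prescribed because the designer chooses the inputs. The further ingredient is a small quadratic program whose *minimizers* are all safe, although no small convex program on the same system has only safe *feasible points*.

### A. Notation

The all-ones vector is $\mathbf 1$, the entrywise product is $\circ$, and $(a)_+=\max\{a,0\}$. For matrices, $\langle X,U\rangle=\operatorname{tr}X^\top U$. The spectral, Frobenius and nuclear norms are $\|U\|_2$, $\|U\|_F$ and $\|U\|_*$. For $U\in\mathbb R^{m\times m}$,
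$$\|U\|_{\infty\to1}=\max_{\|\delta\|_\infty\le1}\|U\delta\|_1=\max_{s,r\in\{\pm1\}^m}s^\top Ur .$$
A Hadamard matrix is a matrix $H\in\{\pm1\}^{m\times m}$ with $H^\top H=mI$. One exists whenever $m$ is a power of two. The indicator of a set $\mathcal G$ is $1_{\mathcal G}$.

## II. Problem formulation

The uncertain system is that of [1],
$$x_{k+1}=Ax_k+Bu_k+B_p\Delta_k(D_xx_k+D_uu_k+D_ww_k)+B_ww_k .\tag{1}$$
Here $\Delta_k\in\mathcal P$ and $w_k\in\mathcal W$, and the constraint is $(x_k,u_k)\in\mathcal C$. All three sets are compact polytopes containing the origin. Except in Proposition 1, the perturbation has $m\ge2$ interval parameters:
$$\mathcal P=\Big\{\textstyle\sum_{i=1}^m\delta_i\bar\Delta_i \;\Big|\; \|\delta\|_\infty\le1\Big\}.\tag{2}$$

An *MPC scheme* solves
$$\min_{u,y}\ J(x_k,u,y)\quad\text{s.t.}\quad (x_k,u,y)\in\mathbb S\tag{3}$$
and applies $u$. The vector $y$ has any dimension and may hold predictions, feedback gains, tube parameters or multipliers. The set $\mathbb S$ is nonempty, and $(x,u)\in\mathcal C$ holds on it. Its projection onto $x$ is the *feasible region* $\mathbb X$.

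**Definition 1 (Size).** A set, or the scheme that uses it, has size $(L,\kappa)$ if it is described by any number of affine equalities and by $L\ge1$ linear matrix inequalities (LMIs) of order at most $\kappa$. For a scheme, these are jointly affine in $(x,u,y)$.

Linear constraints correspond to $\kappa=1$. This case contains the tightened nominal MPC of [1], and also the more flexible form in the discussion section of that paper. A second-order cone constraint of dimension $n$ can be written exactly with $O(n)$ LMIs of order two [13], and is counted accordingly. The bounds below depend on the size through
$$\ell:=\kappa+\ln(mL).\tag{4}$$

**Definition 2 (RF and SRF).** A scheme satisfies RF if, at each $x_k\in\mathbb X$, problem (3) has a minimizer and every minimizing input gives $x_{k+1}\in\mathbb X$ for all $\Delta_k\in\mathcal P$ and $w_k\in\mathcal W$. It satisfies SRF if every feasible input gives $x_{k+1}\in\mathbb X$ for all such $\Delta_k$ and $w_k$.

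Conservatism is measured by shrinking the uncertainty. For $\sigma,\rho\in(0,1]$, a property holds *at level* $(\sigma,\rho)$ if it holds with $\sigma\mathcal P$ and $\rho\mathcal W$ in place of $\mathcal P$ and $\mathcal W$. If no level is named, it is $(1,1)$.

## III. Strong recursive feasibility from recursive feasibility

Imposing feasibility of the successor state at all $2^m$ corners of the parameter box turns RF into SRF. A linear number of corners suffices for a smaller box.

**Theorem 1.** *Let $\mathcal P$ be given by (2), and let $\mathcal W$ have $n_V$ vertices. If a scheme of size $(L,\kappa)$ satisfies RF, then a scheme of size $((4mn_V+1)L,\kappa)$ with the same feasible region satisfies SRF at level $(1/\sqrt m,1)$.*

*Proof.* Take a Hadamard matrix of order $m'$, where $m\le m'<2m$. Let $h^1,\dots,h^{m'}$ be its rows, cut to their first $m$ entries. Pad $\delta\in[-1,1]^m$ with zeros and expand it in the uncut rows. This gives $\delta=\sum_j\alpha_jh^j$ with
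$$\|\alpha\|_1\le\sqrt{m'}\,\|\alpha\|_2=\|\delta\|_2\le\sqrt m .$$
Hence $\delta/\sqrt m\in\operatorname{co}\{\pm h^j\}$.

Add to (3) the requirement that the successor state lies in $\mathbb X$ for each parameter vector $\pm h^j$ and each vertex of $\mathcal W$. Each such requirement is one copy of $\mathbb S$ with new auxiliary variables. By RF, the minimizers of the original problem meet all of them, so the feasible region is unchanged. The successor state is affine in $\delta$ for fixed $w$, and affine in $w$ for fixed $\delta$. Convexity of $\mathbb X$ now gives SRF at the stated level. ∎

This conversion uses nothing about the system. The rest of the paper shows that, in the worst case, no small SRF design with LMIs of bounded order does substantially better.

## IV. A limit on small convex programs

Two standard facts will be used.

- *Hypercontractivity* [14, Thm. 9.21]. If $f$ is a polynomial of degree at most two in independent uniform signs and $q\ge2$, then
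$$(\mathbb E|f|^q)^{1/q}\le q\,(\mathbb Ef^2)^{1/2}.\tag{5}$$
- *Nets* [15, Lemmas 5.2, 5.4]. There is a set $\mathcal N$ of at most $9^n$ unit vectors in $\mathbb R^n$ such that $\|M\|_2\le2\max_{a\in\mathcal N}|a^\top Ma|$ for every symmetric $M$.

**Lemma 1.** *Let $\mathcal U\subset\mathbb R^{m\times m}$ be a linear image of a set of size $(L,\kappa)$, and suppose $\|U\|_{\infty\to1}\le h$ on $\mathcal U$. Let $\zeta$ be uniform on $\{\pm1\}^d$. Let the entries of $Z(\zeta)\in\mathbb R^{m\times m}$ be polynomials of degree at most two, with*
$$\mathbb E\langle X,Z(\zeta)\rangle^2\le2\|X\|_F^2\quad\text{for all }X.\tag{6}$$
*Then every map $\zeta\mapsto U(\zeta)\in\mathcal U$ satisfies*
$$\mathbb E\langle Z(\zeta),U(\zeta)\rangle\le620\,\ell^2h .$$

*Proof.* The idea is to combine the points $U(\zeta)$ with weights that sum to one but may be negative. A short list of constraints cannot detect the negative weights. The combination therefore stays in $\mathcal U$ and must obey the bound $h$.

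*Normalization.* Fix a preimage of each $U(\zeta)$, and let $M_l(\zeta)\succeq0$ be the value of the $l$-th LMI there. All constraints are affine, so every real function $p(\zeta)$ satisfies
$$\mathbb Ep=1\ \text{ and }\ \mathbb E[pM_l]\succeq0\ \text{ for all }l\quad\Longrightarrow\quad\mathbb E[pU]\in\mathcal U.\tag{7}$$
Each $M_l(\zeta)$ vanishes on the kernel of $\mathbb EM_l$. After restricting to the range and applying a congruence, it may be assumed that $\mathbb EM_l=I$. Define
$$T=2m^2\kappa L,\qquad \mathcal G=\{\zeta\mid\operatorname{tr}M_l(\zeta)\le T\text{ for all }l\}.$$
Then $2\le\ln T\le2\ell$, and Markov's inequality gives $\Pr(\zeta\notin\mathcal G)\le1/(2m^2)$.

Let $\Phi$ consist of $1_{\mathcal G}$ and the functions $1_{\mathcal G}\,a^\top M_la$, where $a$ runs through the net for the $l$-th LMI. Then $|\Phi|\le9^\kappa L+1$. Every $\varphi\in\Phi$ satisfies $0\le\varphi\le T$ and $\mathbb E\varphi\le1$.

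*Moment bounds.* For $\varphi\in\Phi$, put $X_\varphi=\mathbb E[\varphi Z]$. Apply Hölder's inequality with $q=\ln T$. The norm of $\varphi$ in the conjugate exponent is at most $T^{1/q}=e$. By (5) and (6),
$$\|X_\varphi\|_F^2=\mathbb E\big[\varphi\langle X_\varphi,Z\rangle\big]\le e\sqrt2\,\ln T\,\|X_\varphi\|_F .$$
Thus $\|X_\varphi\|_F\le8\ell$.

Let $s,r$ be uniform on $\{\pm1\}^m$, independent of each other and of $\zeta$, and put $f=s^\top Z(\zeta)r$. The polynomial $\mathbb E_\zeta[\varphi f]=s^\top X_\varphi r$ has mean square $\|X_\varphi\|_F^2$. By (5) with $q=4\ell$ and Markov's inequality, its modulus exceeds
$$\Lambda:=32e\,\ell^2$$
with probability at most $e^{-4\ell}$. Call $(s,r)$ *good* if $|\mathbb E_\zeta[\varphi f]|\le\Lambda$ for all $\varphi\in\Phi$. A pair fails to be good with probability at most $(9^\kappa L+1)e^{-4\ell}\le1/(2m)$.

*Signed combinations.* For a good pair, set
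$$\beta=\frac{\mathbb E_\zeta[1_{\mathcal G}f]}{3\Lambda},\qquad p=1-\beta+\frac{1_{\mathcal G}f}{3\Lambda}.$$
Then $|\beta|\le1/3$ and $\mathbb E_\zeta p=1$. The net bound gives $\|\mathbb E_\zeta[1_{\mathcal G}fM_l]\|_2\le2\Lambda$, and so
$$\mathbb E_\zeta[pM_l]\succeq\big(1-\tfrac13-\tfrac23\big)I=0 .$$
By (7), $\mathbb E_\zeta[pU]\in\mathcal U$. With $Q(s,r):=\mathbb E_\zeta[1_{\mathcal G}\,f\,s^\top Ur]$, it follows that
$$h\ge s^\top\mathbb E_\zeta[pU]\,r\ge-\tfrac43h+\frac{Q(s,r)}{3\Lambda}.$$
Therefore $Q\le7\Lambda h$ on good pairs.

*Averaging.* For every pair, (6) gives $\mathbb E_\zeta f^2\le2m^2$. By the Cauchy–Schwarz inequality,
$$|Q|\le\sqrt2\,mh,\qquad\big|\mathbb E_\zeta[(1-1_{\mathcal G})\,f\,s^\top Ur]\big|\le h .$$
Finally, $\mathbb E_{s,r}[(s^\top Zr)(s^\top Ur)]=\langle Z,U\rangle$. Hence
$$\mathbb E\langle Z,U\rangle\le7\Lambda h+\frac{\sqrt2\,mh}{2m}+h\le620\,\ell^2h .\qquad∎$$

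## V. A nominal MPC that small SRF designs cannot match

### A. System and controller

Let $m\ge2$ be a power of two, and let $H$ be a Hadamard matrix of order $m$. The state is $x=(\xi,c)\in\mathbb R^m\times\mathbb R^m$, and the input is $u=(U,v)\in\mathbb R^{m\times m}\times\mathbb R^m$. The dynamics are
$$\xi_{k+1}=\xi_k-\tfrac12(U_k+U_k^\top)\mathbf 1+w_k,\qquad c_{k+1}=\tfrac1{\sqrt m}(H\circ U_k)\,\delta_k ,\tag{8}$$
with $w_k\in[0,1]^m$ and $\delta_k\in[-1,1]^m$. The set $\mathcal C$ is given by the $m^2+6m+1$ entrywise inequalities
$$0\le\xi\le2\cdot\mathbf 1,\quad U\ge0,\quad U\mathbf 1\le\mathbf 1,\quad U^\top\mathbf 1\le\mathbf 1,\quad-v\le c\le v,\quad\mathbf 1^\top v\le1.\tag{9}$$

The vector $\xi$ holds $m$ queues, and $U_{ij}$ is the rate at which queues $i$ and $j$ are served together. Service has an uncertain side effect $c$, which must be covered from a shared resource $v$. The system has the form (1)–(2), with the diagonal perturbation $\operatorname{diag}(\delta_k)\otimes I_m$ acting on the stacked columns of $U_k$.

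The controller is a tightened nominal MPC with any horizon $N\ge1$. It predicts with $w=0$ and $\delta=0$, and minimizes
$$2\|\hat x_N\|_2^2+\sum_{i=0}^{N-1}\big(\|\hat x_i\|_2^2+\|\hat U_i\|_F^2+\|\hat v_i\|_2^2\big).\tag{10}$$
It imposes (9) at stages $0,\dots,N-1$, and the tightened bound $0\le\hat\xi_i\le\mathbf 1$ at stages $1,\dots,N$. The controller does not use $H$.

### B. Safety of the optimal input

The next lemma combines the form of quadratically regularized transport plans [16] with the classical spectral bound on submatrices of $H$ (Lindsey's lemma).

**Lemma 2.** *Let $U\ge0$ have the least Frobenius norm among all nonnegative matrices with the same row and column sums. If these sums are at most $b$, then $\|H\circ U\|_{\infty\to1}\le b\sqrt m$.*

*Proof.* The optimality conditions give $U_{ij}=(\lambda_i+\mu_j)_+$ for some $\lambda,\mu\in\mathbb R^m$. Define
$$I_t=\{i\mid\lambda_i>t\},\qquad J_t=\{j\mid\mu_j>-t\},\qquad\mathcal T=(-\max_j\mu_j,\ \max_i\lambda_i).$$
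Then $U_{ij}=\int_{\mathcal T}1_{I_t}(i)\,1_{J_t}(j)\,dt$.

An index that maximizes $\lambda_i$ belongs to $I_t$ for all $t\in\mathcal T$. Its row sum is therefore $\int_{\mathcal T}|J_t|\,dt$, so this integral is at most $b$. Likewise, $\int_{\mathcal T}|I_t|\,dt\le b$. Since $\|H\|_2=\sqrt m$, all sign vectors $s,r$ satisfy
$$s^\top(H\circ U)r=\int_{\mathcal T}(s\circ1_{I_t})^\top H(r\circ1_{J_t})\,dt\le\sqrt m\int_{\mathcal T}\sqrt{|I_t||J_t|}\,dt\le b\sqrt m .\qquad∎$$

### C. Main result

**Theorem 2.** *For the system (8)–(9), the following hold.*

*(a) For every $N\ge1$, the nominal MPC (10) is feasible at every state allowed by $\mathcal C$ and satisfies RF. The closed loop is input-to-state stable: for some constant $C$, depending on $m$ and $N$,*
$$\|\xi_k\|_2^2\le4\big(\tfrac34\big)^k\|\xi_0\|_2^2+C\sup_{i<k}\|w_i\|_2,\qquad\|c_{k+1}\|_1\le2\|\xi_k\|_\infty .$$

*(b) Every scheme of size $(L,\kappa)$ that satisfies SRF at level $(\sigma,\rho)$, whatever its feasible region, obeys*
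$$\sigma\rho\le\frac{1250\,(\kappa+\ln(mL))^2}{\sqrt m}.\tag{11}$$
*In particular, SRF at level $(1,1)$ requires $L\ge m^{-1}\exp(m^{1/4}/36-\kappa)$.*

*Proof of (a).* The states allowed by $\mathcal C$ form the set $[0,2]^m\times\{\|c\|_1\le1\}$. At such a state, take $\hat v_0=|c|$ and $\hat U_0=\operatorname{diag}(\min\{\xi,\mathbf 1\})$. At later stages, take $\hat v_i=0$ and $\hat U_i=\operatorname{diag}(\hat\xi_i)$. This plan is feasible, so the set above is $\mathbb X$.

Apart from $\hat U_0\ge0$ and the cost term $\|\hat U_0\|_F^2$, the optimization depends on $\hat U_0$ only through its row and column sums. Lemma 2 with $b=1$ thus applies to the optimal input, and gives $\|c_{k+1}\|_1\le1$. Moreover, $\xi_{k+1}=\hat\xi_1+w_k\in[0,2]^m$. This proves RF.

Since $\hat\xi_1\ge0$, all row and column sums of $\hat U_0$ are at most $2\|\xi_k\|_\infty$. Lemma 2 then gives the stated bound on $c_{k+1}$.

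The optimization separates into a part in $(\xi,U)$ and a part in $(c,v)$. Let $V(\xi)$ be the optimal value of the first part. The plan above shows that $\|\xi\|_2^2\le V(\xi)\le4\|\xi\|_2^2$. Shifting the optimal plan and appending $\operatorname{diag}(\hat\xi_N)$ gives
$$V(\hat\xi_1)\le V(\xi_k)-\|\xi_k\|_2^2\le\tfrac34V(\xi_k).$$
The function $V$ is continuous and piecewise quadratic on $[0,2]^m$ [17], hence Lipschitz. Thus $V(\xi_{k+1})\le\frac34V(\xi_k)+C'\|w_k\|_2$ for some $C'$. Iterating gives the bound on $\xi_k$.

*Proof of (b).* Let $\mathcal U$ be the set of matrices $H\circ U$, taken over all points of $\mathbb S$. By SRF, every successor state is feasible, and hence satisfies $\|c_{k+1}\|_1\le1$. So Lemma 1 applies to $\mathcal U$ with $h=\sqrt m/\sigma$.

Every feasible $U$ also satisfies
$$\operatorname{tr}U\le h.\tag{12}$$
To see this, average $s^\top(H\circ U)r$ over uniform signs $s$, with $r_j=H_{jj}s_j$.

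Fix $\zeta\in\{\pm1\}^m$. Start from any feasible state, apply feasible inputs for $n$ steps, and let $\delta_k=0$ and $w_k=w:=\rho(\mathbf 1+\zeta)/2$ throughout. SRF makes this possible. Let $U(\zeta)$ be the average of the $n$ input matrices. By convexity, $H\circ U(\zeta)\in\mathcal U$. The queues stay in $[0,2]^m$, so the vector $g=\frac12(U(\zeta)+U(\zeta)^\top)\mathbf 1$ satisfies $\|g-w\|_\infty\le2/n$.

Signs satisfy $\zeta_i\zeta_j\ge\zeta_i+\zeta_j-1$. Since $U(\zeta)\ge0$,
$$\langle\zeta\zeta^\top,U(\zeta)\rangle\ge\sum_i(2\zeta_i-1)g_i\ge\rho\,|\{i\mid\zeta_i=1\}|-\frac{6m}{n}.\tag{13}$$

Take $Z(\zeta)=H\circ(\zeta\zeta^\top-I)$. Condition (6) holds, because
$$\mathbb E\langle X,Z\rangle^2=\sum_{i<j}(X_{ij}H_{ij}+X_{ji}H_{ji})^2\le2\|X\|_F^2 .$$
Also, $\langle Z,H\circ U\rangle=\langle\zeta\zeta^\top,U\rangle-\operatorname{tr}U$. Combining (12), (13) and Lemma 1 yields
$$\frac{\rho m}2-\frac{6m}n-h\le\mathbb E\langle Z(\zeta),H\circ U(\zeta)\rangle\le620\,\ell^2h .$$
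Let $n\to\infty$ and substitute $h=\sqrt m/\sigma$ to obtain (11). ∎

Part (b) places no restriction on the offline computation. The horizon, the terminal set, the tightenings and the constraint matrices may all be chosen freely. In particular, the loss is not caused by the affine input parameterization in [1]. It remains when the necessary and sufficient condition of that paper is used.

## VI. Optimality of the conversion

The proof of Theorem 2(b) uses the sign constraint $U\ge0$ and a disturbance set with many vertices. This section removes both features. The RF scheme will no longer be a nominal MPC.

### A. Computing with minimizers

A ReLU network with $n$ units computes $a_i=(\psi_i(x,a_1,\dots,a_{i-1}))_+$ for $i=1,\dots,n$, where each $\psi_i$ is affine. Its output is affine in $(x,a)$. The following lemma is a version of the classical simulation of circuits by linear programs [18]. See [19] for the related inverse problem in control.

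**Lemma 3.** *For every such network there is an $\epsilon>0$ such that, for all $x$, the unit values are the unique minimizer of $\sum_i\epsilon^ia_i$ subject to $a_i\ge0$ and $a_i\ge\psi_i(x,a_1,\dots,a_{i-1})$ for all $i$.*

*Proof.* Let $a^*$ be the unit values, let $a$ be feasible, and put $e_i=a_i-(\psi_i(x,a_1,\dots,a_{i-1}))_+\ge0$. Let $\gamma$ bound the moduli of the coefficients of $a$ in the $\psi_i$. Then
$$|a_i-a_i^*-e_i|\le\gamma\sum_{j<i}|a_j-a_j^*| .$$
Induction gives $a_i-a_i^*\ge e_i-\Gamma\sum_{j<i}e_j$, where $\Gamma=(1+\gamma)^n$. For $\epsilon=1/(3\Gamma)$, this implies
$$\sum_i\epsilon^i(a_i-a_i^*)\ge\tfrac13\sum_j\epsilon^je_j .$$
The right side is positive unless $a=a^*$. ∎

### B. A system with the origin in the interior

The nuclear norm has almost Euclidean sections of proportional dimension [20]. That is, there is an absolute constant $c_0\in(0,1]$ such that, for each $m$, some subspace of $\mathbb R^{m\times m}$ of dimension $d\ge c_0m^2$ satisfies $\|X\|_*\ge c_0\sqrt m\,\|X\|_F$ throughout.

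Let $E_1,\dots,E_d$ be an orthonormal basis of this subspace. Put $\mathcal EU=(\langle E_i,U\rangle)_{i=1}^d$ and $\tau=\sqrt m/c_0$. For $\xi\in[-1,1]^d$, the functional $\sum_i\alpha_iE_i\mapsto\alpha^\top\xi$ has norm at most $\tau$ with respect to $\|\cdot\|_*$. The Hahn–Banach theorem therefore gives a matrix $U^*$ with
$$\mathcal EU^*=\xi,\qquad\|U^*\|_2\le\tau .\tag{14}$$

Consider the state $(\xi,c)\in\mathbb R^d\times\mathbb R^m$ and the input $(U,v)$, with
$$\xi_{k+1}=w_k,\qquad c_{k+1}=\frac{U_k\delta_k}{2\tau m},\qquad w_k\in[-1,1]^d,\quad\delta_k\in[-1,1]^m .\tag{15}$$
The constraints are
$$\|\xi\|_\infty\le1,\quad\|\mathcal EU-\xi\|_\infty\le\tfrac1m,\quad|U_{ij}|\le2\tau,\quad|c_i|\le v_i+\tfrac1{2m},\quad\mathbf 1^\top v\le\tfrac12 .\tag{16}$$
The origin is an interior point of $\mathcal C$, of $\mathcal W$ and of the parameter box. The allowed states form the set $\mathbb K=[-1,1]^d\times\{\|c\|_1\le1\}$.

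**Theorem 3.** *There is an absolute constant $C_0$ such that the following hold for (15)–(16).*

*(a) A scheme with linear cost, and with polynomially many (in $m$) variables and linear constraints, has feasible region $\mathbb K$ and satisfies RF.*

*(b) Every scheme of size $(L,\kappa)$ that satisfies SRF at level $(\sigma,\rho)$ obeys $\sigma\rho\le C_0\ell^2/\sqrt m$. The same bound holds when $\mathcal W$ is replaced by $\{0\}$, provided that $\mathbb X\supseteq\rho\mathbb K$.*

*Proof of (a).* It suffices to find a ReLU network $g$ of polynomial size with
$$\|g(\xi)\|_2\le2\tau,\qquad\|\mathcal Eg(\xi)-\xi\|_\infty\le1/m\qquad\text{for all }\xi\in[-1,1]^d.\tag{17}$$
Given such a network, take the program of Lemma 3, set $U$ equal to its output, and add (16). This scheme is feasible on $\mathbb K$, and every minimizer has $U=g(\xi)$. Then $\|U\delta\|_1\le m\|U\|_2\le2\tau m$, which gives RF.

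The network is obtained from alternating projections, in the spirit of the truncation algorithm of [21]. Let $\Pi_\xi(U)=U+\mathcal E^\top(\xi-\mathcal EU)$ be the projection onto $\{\mathcal EU=\xi\}$. Let $\Pi$ be the projection onto $\{\|U\|_2\le\tau\}$, which clips the singular values at $\tau$. Define
$$U^0=0,\qquad U^{t+1}=\Pi(\Pi_\xi(U^t)),\qquad\varepsilon_t=\|\mathcal EU^t-\xi\|_2 .$$
The number $\varepsilon_t$ is the distance from $U^t$ to the affine set, and it is nonincreasing. By (14),
$$\|U^{t+1}-U^*\|_F^2\le\|U^t-U^*\|_F^2-\varepsilon_t^2,\qquad\|U^*\|_F^2\le\tau^2m .$$
Hence $\varepsilon_n\le1/(2m)$ for $n=\lceil4\tau^2m^3\rceil$. All iterates, and their images under $\Pi_\xi$, have Frobenius norm at most $2\tau\sqrt m$.

Now replace $\Pi$ by a map whose Frobenius error is at most $\eta=1/(2mn)$ on the ball of radius $R=2\tau\sqrt m+1$. Both projections are nonexpansive, so the $n$-th iterate changes by at most $1/(2m)$ and satisfies (17). Since $\Pi_\xi$ is affine in $(\xi,U)$, it remains to approximate $\Pi$ by a network.

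By Jackson's theorem, a 1-Lipschitz function on $[-R,R]$ is within $O(R/D)$ of a polynomial of degree $D$. The odd function that clips at $\pm\tau$ is thus within $\eta/(2\sqrt m)$ of an odd polynomial of degree $D=\operatorname{poly}(m)$. Applying that polynomial to the singular values gives
$$\Big\|\Pi(U)-\sum_{j\le D/2}b_j\,Y(Y^\top Y)^j\Big\|_F\le\frac\eta2,\qquad Y=U/R .$$
Here $|b_j|\le2^{O(D)}(\tau+1)$, because the rescaled polynomial is bounded by $\tau+1$ on $[-1,1]$.

The matrices $Y(Y^\top Y)^j$ are computed with $\operatorname{poly}(m)$ products of numbers in $[-1,1]$. Errors in these products are amplified by at most $2^{\operatorname{poly}(m)}$. A product on $[-2,2]^2$ can be computed to accuracy $\eta'$ with $O(\ln(1/\eta'))$ ReLU units [22, Prop. 3]. Choosing $\eta'=2^{-\operatorname{poly}(m)}$ gives the required network.

*Proof of (b).* In both cases, each $\zeta\in\{\pm1\}^d$ has a feasible state with $\xi=\rho\zeta$. Let $U(\zeta)$ be a feasible input matrix at that state. By SRF, all feasible input matrices satisfy $\|U\|_{\infty\to1}\le h:=2\tau m/\sigma$.

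The matrix $Z(\zeta)=\sum_i\zeta_iE_i$ satisfies (6). By (16),
$$\langle Z(\zeta),U(\zeta)\rangle=\zeta^\top\mathcal EU(\zeta)\ge d\,(\rho-1/m).$$
Lemma 1 gives $\sigma(\rho-1/m)\le1240\,\ell^2/(c_0^2\sqrt m)$. The claim follows with $C_0=1240/c_0^2+1$. ∎

For $\mathcal W=\{0\}$, Theorems 1 and 3 together determine the price of SRF. A polynomial-size RF scheme with $\kappa\le2$ can always be replaced by an SRF scheme of the same kind, on the same region, with $\sigma=1/\sqrt m$. For some systems, every such replacement has $\sigma=O(\ln^2m/\sqrt m)$.

**Remark 1.** The weights in Lemma 3 span an exponential range, so Theorem 3(a) is a statement about size and not a practical design. The controller of Theorem 2 has no such drawback: its cost weights are 1 and 2.

### C. Discussion

*1) Semidefinite schemes.* The dependence on $\kappa$ cannot be dropped from Theorem 3(b). Adding to (16) the single LMI $\|U\|_2\le2\tau$, of order $2m$, gives SRF. Large LMIs do not close the gap in general, however.

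**Proposition 1.** *There is an $\alpha>0$ with the following property. For every large $n$, there is a system (1) with $O(n^2)$ states, inputs and constraints, and with a general polytope $\mathcal P$, on which a nominal MPC with quadratic cost satisfies RF, while every SRF scheme has $L\kappa\ge2^{\alpha n^{2/13}}$.*

*Proof.* The cut polytope $\mathrm{CUT}_n$ is the convex hull of the vectors $(|\xi_i-\xi_j|)_{i<j}$ with $\xi\in\{0,1\}^n$. By [9], it is not a linear image of the solution set of an LMI of order less than $2^{\alpha n^{2/13}}$. It contains the origin, so it is described by finitely many inequalities of the two types $a^\top u\le1$ and $a^\top u\le0$.

Take $\xi_{k+1}=w_k\in[0,1]^n$ and $c_{k+1}=\Delta_ku_k\in\mathbb R^2$. Let $\mathcal P$ be the convex hull of $0$, the matrices $[a\ \ 0]^\top$ for inequalities of the first type, and the matrices $[0\ \ a]^\top$ for those of the second type. The constraints are $\xi\in[0,1]^n$, $c\in[-R,1]\times[-R,0]$ and
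$$|\xi_i-\xi_j|\le u_{ij}\le\min\{\xi_i+\xi_j,\ 2-\xi_i-\xi_j\}.$$
Here $R$ bounds all the numbers $|a^\top u|$ on $\mathrm{CUT}_n$. The successor state is allowed for every realization of the uncertainty exactly when $u\in\mathrm{CUT}_n$.

The nominal MPC with $N=1$, no tightening and cost $\|x\|_2^2+\|u\|_2^2$ chooses $u_{ij}=|\xi_i-\xi_j|$. This is the average over $t\in[0,1]$ of the cut vectors of the sets $\{i\mid\xi_i>t\}$. So RF holds.

Under SRF, every feasible input lies in $\mathrm{CUT}_n$. Every $\xi\in\{0,1\}^n$ occurs in a feasible state, where the constraints force $u$ to be the corresponding cut vector. The projection of $\mathbb S$ onto $u$ is therefore $\mathrm{CUT}_n$. The $L$ LMIs form a single LMI of order at most $L\kappa$, which proves the bound. ∎

*2) Cases left open.* In (8) and (15), each parameter multiplies a whole column of $U$, so the diagonal perturbation has repeated entries. The results do not determine the loss for non-repeated parameters, or for additive disturbances alone. They also leave open the exact dependence on $\ln L$, and whether semidefinite schemes can lose a factor that grows with $m$.

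## VII. Illustrative example

The constants in (11) make it an asymptotic statement, but the mechanism can be seen for every $m$. Consider (8) with all queues full, so that $\xi=2\cdot\mathbf 1$. The feasible first input matrices of the nominal MPC are then the doubly stochastic ones.

The optimizer spreads the service evenly and chooses $U=\mathbf 1\mathbf 1^\top/m$. The side effects largely cancel, and $\|c_{k+1}\|_1\le\sigma$. The input $U=I$ is also feasible and gives the same nominal prediction. It produces $\|c_{k+1}\|_1=\sigma\sqrt m$ at every corner of the parameter box. Every feasible input has total mass at most $m$, so no input does worse. This controller thus satisfies SRF exactly for $\sigma\le1/\sqrt m$, and RF for all $\sigma\le1$. By Theorem 2, a polynomial-size redesign with $\kappa\le2$ and $\rho=1$ can improve the first figure by at most $O(\ln^2m)$.

The advantage of RF does not require an exact solver. At any state, a feasible plan whose cost is within $1/m$ of the optimum has $\|\hat U_0-\hat U_0^*\|_F\le1/\sqrt m$, by strong convexity. It follows that
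$$\|H\circ\hat U_0\|_{\infty\to1}\le\sqrt m+m\|\hat U_0-\hat U_0^*\|_F\le2\sqrt m .$$
All such plans preserve feasibility for $\sigma=1/2$. This is consistent with Theorem 2, because near-optimality is not a jointly convex constraint on the state and the plan.

## VIII. Conclusions

Requiring every feasible input to be safe is a substantial restriction on robust MPC. With $m$ interval parameters, and with schemes of polynomial size built from linear or second-order cone constraints, it can reduce the tolerated uncertainty by a factor $\sqrt m$, up to logarithms. It never costs more than $\sqrt m$ when the disturbance set has polynomially many vertices. The loss occurs even on systems that an ordinary nominal MPC controls safely. Avoiding it within this class of schemes requires a design that takes the cost function into account when establishing recursive feasibility.
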